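\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage[breakable]{tcolorbox}

\newtheorem{definition}{\bf Definition}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{assumption}{\bf Assumption}
\newtheorem{problem}{\bf Problem}
\newtheorem{theorem}{\bf Theorem}
\newenvironment{proof}[1][Proof]{\par\noindent\textit{#1:\ }}{\hspace*{\fill}\rule{6pt}{6pt}\par\medskip}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\I}{\mathcal{I}}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Weak state synchronization of homogeneous multi-agent systems with adaptive protocols and arbitrary unknown constant communication delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study scale-free weak synchronization of identical linear agents with full-state coupling on a fixed directed network. Each link has its own unknown constant delay, while an agent's own state enters its measurement without delay. We show that stabilizability of the agents is necessary and sufficient. One time-invariant adaptive protocol, designed from the agent model alone, drives all network signals to zero with bounded gains, for every graph and all values of the delays. The agents may be exponentially unstable, and no protocol states are exchanged.
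\end{abstract}

\section{Introduction}

A protocol for a multi-agent system (MAS) should depend on the network as little as possible. Adaptive coupling gains remove the need for bounds on the Laplacian spectrum when the graph has a directed spanning tree \cite{li,lv}. Stoorvogel, Saberi, Liu and Yeasmin \cite{source} removed the connectivity assumption as well. For stabilizable agents with full-state coupling, their protocol makes the signals received from the network vanish on every graph, a property which they call network stability. Later work treats partial-state coupling and bounded disturbances \cite{delta}.

These results still assume that all links are instantaneous, and this assumption matters. We show in Section~\ref{sec:ex} that, for two unstable first-order agents, the protocol of \cite{source} fails for \emph{every} positive delay. It has solutions along which the gains diverge and the network signals do not decay.

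Unknown delays of arbitrary size have been handled under other restrictions. There are results for integrators \cite{moreau}, for passive agents \cite{chopra}, and for agents without exponentially unstable modes that track a constant trajectory \cite{zhang}. In \cite{tree} the network is itself a directed tree, so that the delays can be transformed away. The scale-free discrete-time design of \cite{collab} uses an additional exchange of information between protocols. We know of no result for general stabilizable agents on an unknown graph whose cycles carry unknown delays of arbitrary size.

This paper extends the theorem of \cite{source} to all constant link delays, with no further condition on the agents or on the graph. We keep a single adaptive gain per agent and insert a filter between this gain and the agent. An unstable agent cannot be made passive in this way. However, a strongly connected delayed network dissipates energy at all frequencies outside an unknown lattice. The filter moves the agent's lack of passivity away from this lattice, and the adaptive gain slowly tunes it until it does so.

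We borrow several ideas. From \cite{source} we take the division of the agents according to whether their gains are bounded, the weighting of storage functions by inverse gains, and the elimination of the agents with bounded gains. The energy stored in the links is used as in \cite{chopra}. The local storage functional comes from the classical optimal control proof of the Kalman--Yakubovich--Popov lemma \cite{willems}. When $\det(-A)<0$, where $A$ is the agents' state matrix, we meet the odd number limitation of delayed difference feedback \cite{nakajima,kokame}. We overcome it by adding an integrator, in the spirit of the additional controller mode of \cite{pyragas}.

\section{Communication network and graph}

The network is a weighted directed graph on $\{1,\ldots,N\}$ with weights $a_{ij}\geq0$ and $a_{ii}=0$. There is an edge $(j,i)$ from $j$ to $i$ if $a_{ij}>0$, and this edge has a constant delay $\tau_{ij}\geq0$. The largest delay is $\bar\tau$. The delay of a walk is the sum of the delays of its edges. The Laplacian $L=[\ell_{ij}]$ has entries $\ell_{ii}=\sum_ja_{ij}$ and $\ell_{ij}=-a_{ij}$ for $j\neq i$.

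A \emph{basic bicomponent} is a maximal strongly connected subgraph that no edge enters from outside. Each node can be reached from some basic bicomponent. We call a basic bicomponent \emph{delayed} if one of its edges has a positive delay, and \emph{delay-free} otherwise.

The Laplacian of a strongly connected graph has a left null vector with entries $h_i>0$. Equivalently,
\begin{equation}\label{balance}
\sum_{i,j}h_ia_{ij}(f_i-f_j)=0\qquad\text{for all }f_1,\ldots,f_N.
\end{equation}

We write $|\cdot|$ for the Euclidean norm and ${}^*$ for the conjugate transpose. The letters $c$ and $K$ denote positive constants that may change from line to line. They may depend on the network, but not on time or on the filter parameter $\eps$ introduced below.

\section{Weak synchronization of MAS with communication delays}

Consider the agents
\begin{equation}\label{agent}
\dot x_i=Ax_i+Bu_i,\qquad x_i\in\R^n,\quad u_i\in\R^m,
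\end{equation}
with Lipschitz initial histories on $[-\bar\tau,0]$. When needed, histories are extended to the left as constants. Agent $i$ measures only
\begin{equation}\label{zeta}
\zeta_i(t)=\sum_{j=1}^Na_{ij}\bigl(x_i(t)-x_j(t-\tau_{ij})\bigr).
\end{equation}

\begin{definition}[Network stability]
A protocol achieves network stability if, for all initial conditions, the solution exists for all $t\geq0$ and $\zeta_i(t)\to0$ for every $i$.
\end{definition}

Without delays this is the notion used in \cite{source}. To describe the synchronization that it implies in general, we need one more term.

\begin{definition}
A delayed basic bicomponent is \emph{resonant} if $A$ has a nonzero imaginary eigenvalue $\lambda$ such that $e^{\lambda\theta}=1$ for the delay $\theta$ of every cycle in that bicomponent.
\end{definition}

Let $\mathcal X_+$ be the spectral subspace of $A$ for the closed right half plane.

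\begin{lemma}\label{lem:meaning}
Suppose that $\zeta_i\to0$ and $u_i\to0$ for all $i$.
\begin{enumerate}
\item For each edge $(j,i)$ of a basic bicomponent, $x_i(t)-x_j(t-\tau_{ij})\to0$.
\item If a basic bicomponent is delay-free, or delayed and not resonant, then $x_i(t)-x_j(t)\to0$ for all its nodes $i,j$.
\item If all basic bicomponents are delayed and none is resonant, then $\sum_j\ell_{ij}x_j(t)\to0$ for all $i$. If the graph also has a directed spanning tree, then $x_i(t)-x_j(t)\to0$ for all $i,j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since the inputs vanish, so do the stable components of the states, and $x_j(t-\tau_{ij})-e^{-A\tau_{ij}}x_j(t)\to0$. Hence the distance from $(x_1(t),\ldots,x_N(t))$ to
\[
\mathcal S=\Bigl\{v\in\mathcal X_+^N:\ \sum_ja_{ij}(v_i-e^{-A\tau_{ij}}v_j)=0\text{ for all }i\Bigr\}
\]
tends to zero. This subspace is invariant under $I\otimes A$, and we complexify it. Let $v\in\mathcal S$ be an eigenvector with eigenvalue $\lambda$, so $\re\lambda\geq0$. If node $i$ has incoming edges, then $v_i$ is a convex combination of the vectors $e^{-\lambda\tau_{ij}}v_j$. If $|v_i|$ is maximal, strict convexity of the norm gives
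\begin{equation}\label{maxp}
v_i=e^{-\lambda\tau_{ij}}v_j,\qquad |v_j|=|v_i|\qquad\text{whenever }a_{ij}>0.
\end{equation}

For 1) and 2) we may take the network to be one basic bicomponent. The delay-free case follows because $\Ker L$ is spanned by $\mathbf 1$. In the delayed case, \eqref{maxp} propagates to all edges. Thus $e^{\lambda\theta}=1$ for every cycle delay $\theta$, and $\lambda$ is imaginary. If some $v'\in\mathcal S$ satisfied $Av_i'=\lambda v_i'+v_i$ for all $i$, then
\[
\sum_ja_{ij}\bigl(v_i'-e^{-\lambda\tau_{ij}}v_j'+\tau_{ij}v_i\bigr)=0.
\]
Multiplying by $h_iv_i^*$, summing, and using \eqref{balance} and \eqref{maxp} would give $\sum h_ia_{ij}\tau_{ij}|v_i|^2=0$, which is false. So $\mathcal S$ is spanned by eigenvectors, and \eqref{maxp} gives 1). Without resonance only $\lambda=0$ occurs, which gives 2).

In the situation of 3), the elements of the invariant subspace $(I\otimes A)\mathcal S$ therefore vanish on all basic bicomponents. By \eqref{maxp}, an eigenvector in $\mathcal S$ attains its largest $|v_i|$ on a basic bicomponent. Hence $(I\otimes A)\mathcal S=0$, and so $\mathcal S\subset\Ker(L\otimes I)$. With a spanning tree, $\Ker L$ is spanned by $\mathbf 1$.
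\end{proof}

\section{Problem formulation}

\begin{assumption}\label{ass}
$(A,B)$ is stabilizable.
\end{assumption}

\begin{problem}\label{prob}
The problem of \textbf{scale-free weak state synchronization with unknown communication delays} is to find, from $(A,B)$ alone, a finite-dimensional protocol
\[
\dot x_{c,i}=f(x_{c,i},\zeta_i),\qquad u_i=g(x_{c,i},\zeta_i),
\]
that achieves network stability for \eqref{agent}, \eqref{zeta} for every $N$, every graph and all constant delays $\tau_{ij}\geq0$.
\end{problem}

\section{Protocol design for homogeneous MAS}

If $A$ is Hurwitz, then $u_i=0$ solves the problem, so we exclude this case from the design. After discarding redundant inputs, $B$ has full column rank. Lemma~\ref{lem:design} shows that the following steps can be carried out under Assumption~\ref{ass}.

\begin{tcolorbox}[colback=white,breakable]
\textbf{Step 1. Choose an output.} Let $P>0$ solve $A\T P+PA-PBB\T P+I=0$. Put
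\[
C=(B\T PB)^{-1}B\T P,\qquad w_i=C\zeta_i.
\]
If $\det(-A)<0$, add a scalar integrator: $u_i=u_i'+\mathbf e\,\iota_i$ and $\dot\iota_i=\mathbf e\T u_i'$, where $\mathbf e$ is the first unit vector of $\R^m$. In that case, in the remaining steps replace $x_i,u_i,A,B,C$ by
\[
\begin{pmatrix}x_i\\ \iota_i\end{pmatrix},\quad u_i',\quad
\begin{pmatrix}A&B\mathbf e\\0&0\end{pmatrix},\quad
\begin{pmatrix}B\\ \mathbf e\T\end{pmatrix},\quad
\begin{pmatrix}C&0\end{pmatrix}.
\]
This does not change $w_i$. Now $\det(-A)\geq0$. Let $G(s)=C(sI-A)^{-1}B$ and $z(s)=\det(sI-A)\det G(s)$.

\medskip
\textbf{Step 2. Place poles.} Let $A_+,C_+$ be the restrictions of $A,C$ to $\mathcal X_+$. Let $k$ be $\dim\mathcal X_+$ rounded up to an even number, and put $\delta=\eps^{k+2}$. If $\dim\mathcal X_+$ is even, let $\tilde A_\eps=A_+$ and $\tilde C=C_+$. Otherwise choose $v_0\in\mathcal X_+\setminus\im A_+$ and let
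\[
\tilde A_\eps=\begin{pmatrix}A_+&v_0\\0&-\delta\end{pmatrix},\qquad
\tilde C=\begin{pmatrix}C_+&0\end{pmatrix}.
\]
Choose $\eps_0\in(0,1]$ and a real matrix $H_\eps$, rational in $\eps$ without poles in $[0,\eps_0]$, such that
\[
\det(sI-\tilde A_\eps+H_\eps\tilde C)=\chi_\eps(s):=\bigl((s+\delta)^2+\eps^2\bigr)^{k/2}.
\]

\textbf{Step 3. Form the filter.} Define
\begin{align*}
\Psi_\eps(s)&=I-\tilde C(sI-\tilde A_\eps+H_\eps\tilde C)^{-1}H_\eps,\\
M_\eps(s)&=(s+1)\,\Psi_\eps(-s-2\delta)\T\,\Psi_\eps(s),\qquad W_\eps=G^{-1}M_\eps^{-1}.
\end{align*}
Realize $W_\eps(s)=I+C_c(sI-A_c(\eps))^{-1}B_c(\eps)$ in block observer canonical form with denominator
\[
\pi_\eps(s)=(s+1)(s+\delta)\,z(s)\det\bigl((s+2\delta)I+\tilde A_\eps\bigr).
\]

\textbf{Step 4. Close the loop.} Let $\eps(\rho)=\eps_0/\log\log(e^e+\rho)$ and choose $p\in\{1,2\}$. With $\rho_i\in[0,\infty)$ and $\eps_i=\eps(\rho_i)$, the protocol is
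\begin{equation}\label{protocol}
\begin{aligned}
\dot\rho_i&=|w_i|^p, & \nu_i&=-\rho_iw_i,\\
\dot\xi_i&=A_c(\eps_i)\xi_i+B_c(\eps_i)\nu_i,\qquad & u_i&=C_c\xi_i+\nu_i.
\end{aligned}
\end{equation}
\end{tcolorbox}

For $p=2$ the protocol is smooth, and its adaptation law is that of \cite{source} up to the normalization of $C$. For $p=1$ it is locally Lipschitz. In the theorem, $A$, $x_i$ and $u_i$ refer to the original agent.

\begin{theorem}\label{thm}
Problem~\ref{prob} is solvable if and only if Assumption~\ref{ass} holds. Under this assumption, protocol \eqref{protocol} has the following properties for every $N$, every graph, all constant delays $\tau_{ij}\geq0$, all Lipschitz initial histories and all initial protocol states with $\rho_i(0)\geq0$.
\begin{enumerate}
\item The solution exists for all $t\geq0$, each $\rho_i$ has a finite limit, $\zeta_i\in L_p$, $\zeta_i\to0$ and $\xi_i\to0$.
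\item If $\det(-A)\geq0$, then $u_i\to0$. If $\det(-A)<0$ and $p=1$, then $\iota_i$ and $u_i$ have finite limits.
\item The three conclusions of Lemma~\ref{lem:meaning} hold. In particular, if $A$ has no nonzero imaginary eigenvalue, then $x_i(t)-x_j(t)\to0$ on every strongly connected network, whatever the delays.
\end{enumerate}
\end{theorem}

The proof uses three lemmas, in which $(A,B,C)$ is the triple obtained at the end of Step~1. The filter followed by the agent is the system
\begin{equation}\label{ext}
\dot X=\bar A_\eps X+\bar B_\eps\nu,\qquad y=\bar CX,
\end{equation}
where
\[
X=\begin{pmatrix}x\\ \xi\end{pmatrix},\quad
\bar A_\eps=\begin{pmatrix}A&BC_c\\0&A_c(\eps)\end{pmatrix},\quad
\bar B_\eps=\begin{pmatrix}B\\B_c(\eps)\end{pmatrix},\quad
\bar C=\begin{pmatrix}C&0\end{pmatrix}.
\]
Recall that, for a triple with $CB=I$, the zero polynomial $\det(sI-A)\det(C(sI-A)^{-1}B)$ is the characteristic polynomial of the zero dynamics, that is, of $(I-BC)A$ restricted to $\Ker C$.

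\begin{lemma}\label{lem:design}
Under Assumption~\ref{ass} the design is well defined and $(C,A)$ is detectable. The matrix $C_c$ is constant, and $A_c,B_c$ are rational in $\eps$ without poles in $[0,\eps_0]$. For $\eps\in(0,\eps_0]$, the matrix $A_c(\eps)$ is Hurwitz, $\bar C\bar B_\eps=I$, and the zero dynamics of \eqref{ext} are Hurwitz.
\end{lemma}

\begin{proof}
For the original agent, $CB=I$, and $2x\T P(I-BC)Ax=-|x|^2$ on $\Ker C$. So $z$ is Hurwitz. The integrator preserves $CB=I$ and multiplies $z$ by $s+1$. An unobservable eigenvalue is a root of $z$. Hence $(C,A)$ is detectable and $(C_+,A_+)$ is observable.

If $\dim\mathcal X_+$ is odd, then $A_+$ is singular, since otherwise $\det(-A)<0$. So $v_0$ exists, and its choice gives
\begin{equation}\label{kernels}
\Ker(\lambda I-\tilde A_0)=\Ker(\lambda I-A_+)\times\{0\}\qquad(\lambda\in\mathbb C).
\end{equation}
By the Hautus test, $(\tilde C,\tilde A_0)$ is observable for either parity. Heymann's lemma \cite{wonham} then provides a matrix $H$ and a vector $v$ such that the single-output pair $(v\T\tilde C,\tilde A_0-H\tilde C)$ is observable. This persists with $\tilde A_\eps$ in place of $\tilde A_0$ on some interval $[0,\eps_0]$. Ackermann's formula for that pair gives $H_\eps$.

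Up to sign, $G^{-1}$ and $G^{-1}C(sI-A)^{-1}$ are blocks of the inverse of $\left(\begin{smallmatrix}sI-A&-B\\C&0\end{smallmatrix}\right)$, whose determinant is $z$. Moreover,
\[
\Psi_\eps(s)^{-1}=I+\tilde C(sI-\tilde A_\eps)^{-1}H_\eps .
\]
Here $\tilde C(sI-\tilde A_\eps)^{-1}$ is $C_+(sI-A_+)^{-1}$, multiplied in the odd case by $\begin{pmatrix}I&v_0/(s+\delta)\end{pmatrix}$. So $(s+\delta)zG^{-1}\Psi_\eps^{-1}$ is polynomial in $s$, and therefore so is $\pi_\eps W_\eps$. Its coefficients are rational in $\eps$ without poles in $[0,\eps_0]$. Since $W_\eps(\infty)=I$, the realization exists and depends on $\eps$ as stated. The eigenvalues of $\tilde A_\eps$ have real part at least $-\delta$, so $\det(sI-A_c)=\pi_\eps^m$ is Hurwitz for $\eps>0$.

Finally, $\bar C\bar B_\eps=CB=I$, and \eqref{ext} has transfer matrix $M_\eps^{-1}$. Its zero polynomial is
\[
\frac{\det(sI-A)\,\pi_\eps(s)^m\,\chi_\eps(s)^2}
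{(s+1)^m\det(sI-\tilde A_\eps)\det((s+2\delta)I+\tilde A_\eps)}.
\]
After cancelling $\det(sI-A_+)$, the numerator is Hurwitz.
\end{proof}

The closed loop is a retarded equation whose right-hand side is Lipschitz on bounded sets. It has a unique solution on a maximal interval $[0,t_{\max})$, and this solution is unbounded if $t_{\max}<\infty$ \cite{hale}.

\begin{lemma}\label{lem:bounded}
If $\rho_j$ is bounded, then $u_j\in L_p(0,t_{\max})$. If all $\rho_i$ are bounded, then $t_{\max}=\infty$, and all $\zeta_i$, $\xi_i$ and $u_i$ belong to $L_p$ and tend to zero.
\end{lemma}

\begin{proof}
If $\rho_j$ is bounded, then $w_j,\nu_j\in L_p$ and $\eps_j$ has a positive limit. If $t_{\max}<\infty$, Gronwall's inequality bounds $\xi_j$. If $t_{\max}=\infty$, then $A_c(\eps_j(t))$ converges to a Hurwitz matrix, so the filter is exponentially stable. In both cases $\xi_j,u_j\in L_p$.

If all gains are bounded, the states $(x_i,\xi_i)$ obey a linear delay equation with bounded coefficients, so $t_{\max}=\infty$. Choose $H$ with $A-HC$ Hurwitz. For $t>\bar\tau$,
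\[
\dot\zeta_i=(A-HC)\zeta_i+Hw_i+B\sum_ja_{ij}\bigl(u_i(t)-u_j(t-\tau_{ij})\bigr).
\]
This is a stable system with an $L_p$ input, so $\zeta_i\in L_p$ and $\zeta_i\to0$. Then $\nu_i\to0$, and hence $\xi_i\to0$ and $u_i\to0$.
\end{proof}

The main work is to bound the gains. It relies on Lemmas~\ref{lem:schedule}--\ref{lem:network} of the appendix.

\begin{lemma}\label{lem:gains}
Under Assumption~\ref{ass}, all $\rho_i$ are bounded on $[0,t_{\max})$.
\end{lemma}

\begin{proof}
Suppose that the set $\I$ of agents with unbounded gain is not empty. If $\I$ contains an entire basic bicomponent, we discard all other agents, since they do not influence it. This leaves three cases.

Below, ``eventually'' and $o(1)$ refer to $t\uparrow t_{\max}$, when $\rho_i\to\infty$ for all $i\in\I$. Put $\bar\rho=\max_{i\in\I}\rho_i$ and $w=(w_i)_{i\in\I}$. In each case we construct $V\geq0$ such that eventually
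\begin{equation}\label{goal}
\dot V\leq-c|w|^2-\bar\rho^{-3/2}V+\gamma V+\min\{|d|^2,|d|\sqrt V\},
\end{equation}
with $0\leq\gamma\in L_1$ and $d\in L_p$. Lemma~\ref{lem:compare} then shows that $\bar\rho$ is bounded, a contradiction. Where a functional is not differentiable, the dot denotes its upper right Dini derivative.

Let $y_i=Cx_i$. Given weights $h_i>0$, specified in each case, put $g_i=h_i/\rho_i$ and
\begin{equation}\label{D}
D(t)=\sum_{i\in\I}\sum_jh_ia_{ij}|y_i(t)-y_j(t-\tau_{ij})|^2 .
\end{equation}
By the Cauchy--Schwarz inequality, $|w|^2\leq KD$. We write $P_i,Q_i,\bar A_i,\bar B_i$ for the matrices of Lemma~\ref{lem:P} and \eqref{ext} at $\eps=\eps_i$. By Lemma~\ref{lem:P} and \eqref{slow1}, the matrices $g_iP_i$ and $g_i\eps_i^{4q}Q_i$ are eventually nonincreasing in time.

\medskip
\emph{Case 1: $\I$ contains no entire basic bicomponent.}
Every node of $\I$ can then be reached from outside $\I$. So $\ell_{ii}>0$ for $i\in\I$, and the nonnegative matrix $[a_{ij}/\ell_{ii}]_{i,j\in\I}$ has spectral radius less than one.

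For $j\notin\I$, let $r_j$ be locally Lipschitz, equal to $x_j$ on $[-\bar\tau,t_{\max})$, and zero before $-\bar\tau-1$. By Lemma~\ref{lem:bounded}, $d_j=\dot r_j-Ar_j$ lies in $L_p(-\infty,t_{\max})$. Delays do not increase the norm of this space. Hence a Neumann series gives a solution $d=(d_i)_{i\in\I}\in L_p$ of
\[
\ell_{ii}d_i(t)=\sum_ja_{ij}d_j(t-\tau_{ij}),\qquad i\in\I,
\]
which vanishes before $-\bar\tau-1$. For $i\in\I$ put $r_i(t)=\int_{-\infty}^te^{A(t-s)}d_i(s)\,ds$. The same formula holds outside $\I$, so $\ell_{ii}r_i(t)=\sum_ja_{ij}r_j(t-\tau_{ij})$ for $i\in\I$.

Let $e_i=(x_i-r_i,\xi_i)$ and $\hat y_i=C(x_i-r_i)$. Then $\hat y_j=0$ on $[-\bar\tau,t_{\max})$ for $j\notin\I$. For $i\in\I$,
\[
\dot e_i=\bar A_ie_i+\bar B_i\nu_i-\begin{pmatrix}d_i\\0\end{pmatrix},\qquad
w_i=\sum_ja_{ij}\bigl(\hat y_i(t)-\hat y_j(t-\tau_{ij})\bigr).
\]
Let $\hat D$ be \eqref{D} with $\hat y$ in place of $y$, so $|w|^2\leq K\hat D$. The matrix $[\ell_{ij}]_{i,j\in\I}$ has a nonnegative inverse. We can therefore choose $h_i>0$ with $\sum_{i\in\I}h_i\ell_{ij}=1$ for all $j\in\I$. Define
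\[
E_\sigma=\sum_{i,j\in\I}h_ia_{ij}\int_{t-\tau_{ij}}^te^{\sigma(r-t+\tau_{ij})}|\hat y_j(r)|^2dr .
\]
Expanding the squares in $\hat D$ gives $2\sum_\I h_i\hat y_i\T w_i=\dot E_0+\hat D+\sum_\I|\hat y_i|^2$. Hence, for a small fixed $\sigma>0$,
\[
\dot E_\sigma\leq-\sigma E_\sigma+2\sum_\I h_i\hat y_i\T w_i-\hat D-\tfrac12\sum_\I|\hat y_i|^2 .
\]
Take $V=E_\sigma+\sum_\I g_ie_i\T P_ie_i$. Since $g_i\nu_i=-h_iw_i$, Lemma~\ref{lem:P} gives, eventually and almost everywhere,
\[
\dot V\leq-\sigma E_\sigma-\hat D-\sum_\I\bigl(\tfrac12-Kg_i\eps_i^{-q}\bigr)|\hat y_i|^2
-\sum_\I g_i|e_i|^2+2\sum_\I g_i|P_ie_i||d_i| .
\]
By \eqref{slow1}, the quantities $g_i\eps_i^{-q}$, $g_i\|P_i\|$ and $g_i\|P_i\|^2$ tend to zero. So the last term is eventually at most $\frac12\sum g_i|e_i|^2+|d|^2$, and also at most $|d|\sqrt V$. Moreover,
\[
\sigma E_\sigma+\tfrac12\sum g_i|e_i|^2\geq c\,\eps(\bar\rho)^qV\geq\bar\rho^{-3/2}V
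\]
eventually. This proves \eqref{goal} with $\gamma=0$.

\medskip
\emph{Case 2: $\I$ is the whole network, which is strongly connected and delay-free.}
Take $h_i$ from \eqref{balance}. Then $\sum h_iw_i=0$, $2\sum h_iy_i\T w_i=D$, and $|y_i-y_j|^2\leq KD$ for all $i,j$. With $X_i=(x_i,\xi_i)$, define
\[
V=\min_{b=(b_x,b_\xi)}\ \sum_ig_i\Bigl[(X_i-b)\T P_i(X_i-b)+\eps_i^{4q}\,b_\xi\T Q_ib_\xi\Bigr].
\]
Fix a time. Let $b$ be the minimizer, let $e_i=X_i-b$, and let $\star$ be an index with the smallest gain. Put $\mu_i=\rho_\star/\rho_i$ and
\[
R^2=\sum_ih_i\mu_i\bigl(|e_i|^2+\eps_i^{4q}|b_\xi|^2\bigr).
\]
Then
\begin{equation}\label{Rb}
\eps_i\leq\eps_\star,\qquad\sqrt{\mu_i}\,|e_i|\leq KR,\qquad|b_\xi|\leq K\eps_\star^{-2q}R.
\end{equation}
Since $V$ is a minimum, we get an upper bound on $\dot V$ by moving $b$ with velocity $\bar A_\star b$. Only the block $A_c$ of $\bar A_\eps$ depends on $\eps$, and it is Lipschitz in $\eps$. Lemma~\ref{lem:P} therefore gives
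\begin{equation}\label{V2}
\dot V\leq-D-\frac{R^2}{\rho_\star}
+\frac K{\rho_\star}\sum_i\mu_i\eps_i^{-q}|\bar Ce_i|^2
+\frac K{\rho_\star}\sum_i\mu_i\eps_i^{-q}|\eps_i-\eps_\star|\bigl(|e_i||b_\xi|+|b_\xi|^2\bigr).
\end{equation}
By \eqref{Rb} and \eqref{slow2}, the last term is $o(1)R^2/\rho_\star$.

The minimizer satisfies $\sum h_i\mu_iP_ie_i=\sum h_i\mu_i\eps_i^{4q}(0,Q_ib_\xi)$. Multiply this by $\bar B_\star\T$, and use $\bar B_i\T P_i=\bar C$, \eqref{Rb} and \eqref{slow2}. We obtain
\[
\Bigl|\sum_ih_i\mu_i\bar Ce_i\Bigr|
\leq K\sum_i\mu_i\eps_i^{-q}|\eps_i-\eps_\star||e_i|+K\eps_\star^{3q}|b_\xi|\leq K\eps_\star^qR .
\]
Now $\sum h_i\mu_i\geq\min_ih_i$ and $\bar Ce_i-\bar Ce_j=y_i-y_j$. Hence $|\bar Ce_i|^2\leq K(D+\eps_\star^{2q}R^2)$. By \eqref{slow1} and \eqref{slow2}, the third term of \eqref{V2} is at most
\[
K\rho_\star^{-1}\eps_\star^{-q}\bigl(D+\eps_\star^{2q}R^2\bigr)=o(1)\bigl(D+R^2/\rho_\star\bigr).
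\]
So eventually $\dot V\leq-\frac12(D+R^2/\rho_\star)$. Since $V\leq K\eps(\bar\rho)^{-q}R^2/\rho_\star$, this proves \eqref{goal} with $\gamma=0$ and $d=0$.

\medskip
\emph{Case 3: $\I$ is the whole network, which is strongly connected and delayed.}
Take $h_i$ from \eqref{balance}. Let $\theta>0$ be the delay of a closed walk that uses every edge. We write $y_t(r)=y(t+r)$ for $r\in[-2\theta,0]$, and $\|y_t\|$ for its $L_2$ norm. Define
\begin{equation}\label{EF}
\mathcal E_t(y',y)=\sum_{i,j}h_ia_{ij}\int_{t-\tau_{ij}}^ty_j'(r)^*y_j(r)\,dr,\qquad
F(t)=\frac12\int_{t-2\theta}^te^{r-t}D(r)\,dr .
\end{equation}
Let $\mathcal H$ be the finite-dimensional space of real families $\psi=(\psi_1,\ldots,\psi_N)$ such that
\begin{equation}\label{H}
\dot\psi_i=A\psi_i\ \text{ for all }i,\qquad\psi_i(\cdot)=\psi_j(\cdot-\tau_{ij})\ \text{ for all edges }(j,i).
\end{equation}
For $\psi\in\mathcal H$ put $e_i=(x_i-\psi_i,\xi_i)$, $\hat y_i=y_i-C\psi_i$ and $E(t)=\mathcal E_t(\hat y,\hat y)$. Then $e_i$ solves \eqref{ext} with $\eps=\eps_i$ and input $\nu_i$. Replacing $y$ by $\hat y$ changes none of $w_i$, $D$ and $F$. Differentiation and \eqref{balance} give
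\begin{equation}\label{EFdot}
\dot E=2\sum_ih_i\hat y_i\T w_i-D,\qquad\dot F\leq\tfrac12D-F .
\end{equation}

Eventually Lemma~\ref{lem:S} applies to every $\eps_i$. Define
\[
\mathcal V(t,\psi)=E+F+\sum_ig_iS_i,\qquad S_i=S_{\eps_i}(e_i(t),\hat y_{i,t}).
\]
By \eqref{Sbounds}, \eqref{net1} and $g_i\eps_i^{-q}\to0$, eventually
\begin{equation}\label{coercive}
\mathcal V\geq c\sum_i\bigl(\|\hat y_{i,t}\|^2+g_i\eps_i^q|e_i|^2\bigr).
\end{equation}
This estimate does not use the dynamics, so it also holds with all $x_i,\xi_i$ replaced by zero. Hence the quadratic part of $\psi\mapsto\mathcal V(t,\psi)$ is positive definite. The function $V(t)=\min_{\psi\in\mathcal H}\mathcal V(t,\psi)$ is therefore well defined, continuous and nonnegative.

Fix $t$ and let $\psi$ be the minimizer. Put
\[
n_i^2=|e_i|^2+\|\hat y_{i,t}\|^2,\qquad Z=\sum_ig_i\eps_i^qn_i^2 .
\]
The derivative of $\mathcal V(t,\cdot)$ at $\psi$ vanishes in every direction $\psi'\in\mathcal H$. With \eqref{Sbounds}, this gives
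\[
|\mathcal E_t(C\psi',\hat y)|\leq b\max_i|\psi_i'(t)|,\qquad b=K\sum_ig_i\eps_i^{-q}n_i .
\]
By \eqref{slow1}, $b^2=o(1)Z$. Lemma~\ref{lem:network} then yields $J(\hat y_{i,t})\leq K(F+Z)$, where $J$ is defined in \eqref{J}.

We bound $\dot V$ by differentiating $\mathcal V$ with this $\psi$ held fixed. In \eqref{EFdot} and \eqref{Sdot} the terms containing $w_i$ and $\nu_i$ cancel, and so
\[
\dot V\leq-\tfrac12D-F-cZ+o(1)(F+Z)
+\sum_ig_i\frac{\dot\rho_i}{\rho_i}\Bigl(K\eps_i^{-q}\rho_i|\eps'(\rho_i)|\,n_i^2-S_i\Bigr).
\]
By \eqref{Sbounds} and \eqref{slow1}, the last bracket is eventually at most $K\eps_i^{-q}\|\hat y_{i,t}\|^2$. By \eqref{coercive} and \eqref{slow1}, the sum is then eventually at most $\gamma V$, where $\gamma=\sum_i\dot\rho_i\rho_i^{-3/2}$ is integrable. Finally, $\tau_{ij}\leq\theta$ implies
\[
V\leq F+K\sum_in_i^2\leq F+K\bar\rho\,\eps(\bar\rho)^{-q}Z .
\]
Together with \eqref{slow1}, these bounds prove \eqref{goal} with $d=0$.
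\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
Let Assumption~\ref{ass} hold. Lemmas~\ref{lem:gains} and~\ref{lem:bounded} give 1), and hence solvability. They also show that the output of the filter is in $L_p$ and tends to zero. If $\det(-A)\geq0$, this output is $u_i$. Otherwise it is $u_i'$, and for $p=1$ we get $\dot\iota_i\in L_1$. This proves 2). For 3), apply Lemma~\ref{lem:meaning} to the agents obtained in Step~1. Their inputs and network signals vanish, and their nonzero eigenvalues are those of the original agents.

Conversely, suppose that $v^*A=\lambda v^*$ and $v^*B=0$, with $v\neq0$ and $\re\lambda\geq0$. For two agents with $a_{12}=1$ and no delay, every protocol gives $v^*\zeta_1(t)=e^{\lambda t}v^*\zeta_1(0)$. So network stability is impossible.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Failure of the protocol without a filter}

Let $A=a>0$ and $B=1$. Take two agents with $a_{12}=a_{21}=1$ and $\tau_{12}=\tau_{21}=\tau>0$. The protocol of \cite{source} is $\dot\rho_i=P^2\zeta_i^2$, $u_i=-\rho_iP\zeta_i$, with $P=a+\sqrt{a^2+1}$. Put $\alpha=\sqrt{a/(P\tau)^3}$. Substitution shows that, for every $\rho_0\geq0$,
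\[
x_1(t)=x_2(t)=\alpha t+\frac{\alpha(1+P\tau\rho_0)}a,\qquad\rho_i(t)=\rho_0+(P\alpha\tau)^2t
\]
is a solution. Its gains diverge and $\zeta_i\equiv\sqrt{a/(P^3\tau)}$. Network stability thus fails however small the delay and however large the initial gain.

For the same agent our design adds an integrator and has $k=2$, $\delta=\eps^4$ and
\[
W_\eps(s)=\frac{((s+\delta)^2+\eps^2)^2}{(s+1)^2(s+2\delta)(s+2\delta+a)} .
\]
By Theorem~\ref{thm}, the gains converge, $\zeta_i\to0$ and $x_1-x_2\to0$ for every $\tau\geq0$.

\subsection{The role of the integrator}

The usual odd number argument \cite{nakajima,kokame} explains Step~1. On the same network, take any agent with $\det(-A)<0$ and any stable linear time-invariant protocol $u_i=-R(s)\zeta_i$. The function $\det(sI-A+(1-e^{-s\tau})BR(s))$ is negative at $s=0$ and positive for large real $s$. A positive root gives a solution $x_1=x_2=e^{st}x_0$ with unbounded $\zeta_i$. So no such protocol works, even if the network is known.

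\subsection{Triple integrators}

For the triple integrator used in \cite{source}, no integrator is added. We have $C=\begin{pmatrix}\sqrt2-1&1&1\end{pmatrix}$, $k=4$, $\delta=\eps^6$ and
\[
W_\eps(s)=\frac{((s+\delta)^2+\eps^2)^4}{(s+1)(s^2+s+\sqrt2-1)(s+\delta)^2(s+2\delta)^3}.
\]
On every graph and for all constant delays, $\zeta_i\to0$, $u_i\to0$, and the states synchronize within each basic bicomponent.

\section{Conclusion}

For identical linear agents with full-state coupling, stabilizability remains the exact condition for scale-free weak state synchronization when the links have arbitrary unknown constant delays. The order of the protocol is independent of the network, and its gains stay bounded. The result concerns fixed graphs and does not cover time-varying delays or a delay in an agent's own state. It also gives no quantitative bound on the transient or on the limiting gains, which may be large because the filter is tuned slowly.

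\appendix[Auxiliary lemmas]

We call a quantity \emph{moderate} if its norm is at most $K\eps^{-q}$ for some $K,q>0$. Since $\eps\leq1$, increasing $q$ only weakens the estimates below, so we may use one $q$ for all of them. The first two lemmas concern the adaptation.

\begin{lemma}\label{lem:schedule}
Let $b\geq0$. As $\rho\to\infty$,
\begin{equation}\label{slow1}
\eps(\rho)^{-b}\rho^{-1/2}\to0,\qquad\eps(\rho)^{-b}\rho\,|\eps'(\rho)|\to0 .
\end{equation}
For $\rho\geq\rho_\star>0$ and $\mu=\rho_\star/\rho$,
\begin{equation}\label{slow2}
\sqrt\mu\,\eps(\rho)^{-b}\leq K\eps(\rho_\star)^{-b},\qquad
\sqrt\mu\,\eps(\rho)^{-b}|\eps(\rho)-\eps(\rho_\star)|\to0,
\end{equation}
where the limit is taken as $\rho_\star\to\infty$ and is uniform in $\rho$.
\end{lemma}

\begin{proof}
Put $l(\rho)=\log\log(e^e+\rho)\geq1$. The bound $\rho\,l'(\rho)\leq e^{-l(\rho)}$ and the growth of $l$ give \eqref{slow1}. Integrating this bound gives $0\leq l(\rho)-l_\star\leq e^{-l_\star}\log(1/\mu)$, where $l_\star=l(\rho_\star)$. Hence
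\[
l(\rho)\leq l_\star\bigl(1+\log(1/\mu)\bigr),\qquad|\eps(\rho)-\eps(\rho_\star)|\leq e^{-l_\star}\log(1/\mu).
\]
Now \eqref{slow2} follows, since $\sqrt\mu\,(1+\log(1/\mu))^{b+1}$ is bounded on $(0,1]$ and $l_\star^be^{-l_\star}\to0$.
\end{proof}

\begin{lemma}\label{lem:compare}
Let $V\geq0$ satisfy \eqref{goal} on $[T,t_{\max})$, with $0\leq\gamma\in L_1$ and $d\in L_p$. Assume either that $V$ is locally absolutely continuous and \eqref{goal} holds almost everywhere, or that $V,\gamma$ are continuous, $d=0$, and \eqref{goal} holds everywhere for the upper right Dini derivative. Then $\bar\rho$ is bounded.
\end{lemma}

\begin{proof}
In both settings the differential inequalities can be integrated. Multiplying $V$ by $\exp(-\int_T^t\gamma)$ and decreasing $c$, we may assume $\gamma=0$. If $p=2$, integration gives $w\in L_2$, as required.

If $p=1$, fix $t_1\in(T,t_{\max})$ and put $\alpha=\bar\rho(t_1)^{-3/2}$. For $\kappa>0$ we have on $[T,t_1]$
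\[
\frac d{dt}\sqrt{V+\kappa}\leq\frac{-c|w|^2-\alpha(V+\kappa)+\alpha\kappa+|d|\sqrt V}{2\sqrt{V+\kappa}}
\leq-\sqrt{c\alpha}\,|w|+\frac{\alpha\sqrt\kappa+|d|}2 .
\]
Integrating and letting $\kappa\to0$ gives
\[
\bar\rho(t_1)-\bar\rho(T)\leq\int_T^{t_1}|w|\leq c^{-1/2}\bigl(\sqrt{V(T)}+\|d\|_{L_1}\bigr)\bar\rho(t_1)^{3/4}.
\]
This bounds $\bar\rho(t_1)$ independently of $t_1$.
\end{proof}

The next three lemmas concern system \eqref{ext}. Write $X=\eta+\bar B_\eps y$ with $\eta\in\Ker\bar C$. For constant $\eps$,
\begin{equation}\label{normal}
\dot\eta=A_0\eta+B_0y,\qquad\dot y=\bar C\bar A_\eps X+\nu,
\end{equation}
where $A_0$ is the matrix of the zero dynamics and $B_0=(I-\bar B_\eps\bar C)\bar A_\eps\bar B_\eps$. Both are rational in $\eps$ without poles in $[0,\eps_0]$. Since $M_\eps$ is the transfer matrix from $y$ to $\nu$,
\begin{equation}\label{Mform}
M_\eps(s)=sI-\bar C\bar A_\eps\bigl(\bar B_\eps+(sI-A_0)^{-1}B_0\bigr).
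\end{equation}

\begin{lemma}\label{lem:P}
There are $P_\eps>0$ and $Q_\eps>0$, smooth on $(0,\eps_0]$, such that
\[
P_\eps\bar B_\eps=\bar C\T,\qquad
\bar A_\eps\T P_\eps+P_\eps\bar A_\eps\leq-I+K\eps^{-q}\bar C\T\bar C,\qquad
A_c\T Q_\eps+Q_\eps A_c=-I .
\]
These two matrices, their inverses and their derivatives are bounded by $K\eps^{-q}$. Moreover, $\|e^{A_0t}\|\leq K\eps^{-q}\exp(-c\eps^qt)$ for $t\geq0$.
\end{lemma}

\begin{proof}
Define $Q_\eps$ by its equation, and let $A_0\T P^0+P^0A_0=-4I$. By Lemma~\ref{lem:design}, both solutions are positive definite and rational in $\eps$ on $(0,\eps_0]$. Define $X\T P_\eps X=|y|^2+\eta\T P^0\eta$. Then $P_\eps>0$ and $P_\eps\bar B_\eps=\bar C\T$. A rational function without poles in $(0,\eps_0]$ is moderate. This gives the norm bounds and, through the Lyapunov function $\eta\T P^0\eta$, the bound on $e^{A_0t}$. Finally,
\[
2X\T P_\eps\bar A_\eps X=-4|\eta|^2+2\eta\T P^0B_0y+2y\T\bar C\bar A_\eps X\leq-2|\eta|^2+K\eps^{-q}|y|^2,
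\]
and $|X|^2\leq2|\eta|^2+K|y|^2$.
\end{proof}

Fix $\theta>0$ and let $\Gamma=\{\lambda\in\mathbb C:e^{\lambda\theta}=1\}$. For $\lambda\in\Gamma$, let $\Pi_\lambda$ be the orthogonal projection of $\mathbb C^m$ onto $C\Ker(\lambda I-A)$. Only finitely many $\Pi_\lambda$ are nonzero. For $\phi\in L_2(-2\theta,0)$ define
\begin{equation}\label{J}
J(\phi)=\underbrace{\int_{-\theta}^0|\phi(r)-\phi(r-\theta)|^2dr}_{J_1(\phi)}
+\underbrace{\sum_{\lambda\in\Gamma}\Bigl|\Pi_\lambda\int_{-\theta}^0e^{-\lambda r}\phi(r)\,dr\Bigr|^2}_{J_2(\phi)} .
\end{equation}
The following inequality is the purpose of the filter. Note that the filter does not depend on $\theta$.

\begin{lemma}\label{lem:freq}
For each $\theta>0$ there are $\eps_\theta,c,K,q>0$ such that
\[
2\re y^*M_\eps(\lambda)y+K\eps^{-q}J(e^{\lambda\,\cdot}y)\geq c|y|^2
\]
for all $\eps\in(0,\eps_\theta]$, all imaginary $\lambda$ and all $y\in\mathbb C^m$.
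\end{lemma}

\begin{proof}
Let $|y|=1$. First take $\lambda\in\Gamma$ and $\eps\leq\pi/\theta$. The matrix $\chi_\eps(\Psi_\eps-I)$ is a polynomial of degree less than $k$ whose coefficients are bounded in $\eps$. The distance from the segment $[\lambda-2\delta,\lambda]$ to the roots of $\chi_\eps$ is at least $\eps$ if $\lambda=0$, and at least $|\lambda|/2$ otherwise. Bounding $d\Psi_\eps/ds$ on this segment gives, uniformly on $\Gamma$,
\[
|1+\lambda|\,\|\Psi_\eps(\lambda-2\delta)-\Psi_\eps(\lambda)\|\leq K\delta\eps^{-k-1}=K\eps .
\]
Since $\Psi_\eps$ has real coefficients, $M_\eps(\lambda)=(1+\lambda)\Psi_\eps(\lambda-2\delta)^*\Psi_\eps(\lambda)$. With $v=\Psi_\eps(\lambda)y$, we get
\begin{equation}\label{f1}
2\re y^*M_\eps(\lambda)y\geq2|v|^2-K\eps|v|\geq|v|^2-K\eps^2 .
\end{equation}

Put $x=(\lambda I-\tilde A_\eps+H_\eps\tilde C)^{-1}H_\eps y$. Then $y=v+\tilde Cx$ and $(\lambda I-\tilde A_\eps)x=H_\eps v$. Since $\Gamma$ has finitely many points in each bounded set, $\lambda I-\tilde A_0$ is bounded below on the orthogonal complement of its kernel, uniformly on $\Gamma$. The difference $\tilde A_\eps-\tilde A_0$ has norm at most $\delta$, and it vanishes on that kernel by \eqref{kernels}. So for small $\eps$ the vector $x$ is within $K|v|$ of that kernel. As $\tilde C$ maps the kernel onto $\im\Pi_\lambda$, we get $|(I-\Pi_\lambda)y|\leq K|v|$. Also $J_2(e^{\lambda\,\cdot}y)\geq\theta^2|\Pi_\lambda y|^2$. By \eqref{f1}, there is therefore $c_0>0$ such that, for all small $\eps$,
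\[
f(\lambda):=2\re y^*M_\eps(\lambda)y+J_2(e^{\lambda\,\cdot}y)\geq c_0\qquad(\lambda\in\Gamma).
\]

Now let $\lambda$ be any imaginary number, at distance $\Delta$ from $\Gamma$. The term $sI$ in \eqref{Mform} does not contribute to $f$. Hence, by Lemma~\ref{lem:P}, $f$ is Lipschitz on the imaginary axis with a moderate constant $\kappa_0$, and
\[
f(\lambda)\geq c_0-\kappa_0\Delta\geq\frac{c_0}2-\frac{\kappa_0^2\Delta^2}{2c_0}.
\]
The claim follows because $J_1(e^{\lambda\,\cdot}y)=\theta|1-e^{-\lambda\theta}|^2\geq c\Delta^2$.
\end{proof}

\begin{lemma}\label{lem:S}
For $\eps\in(0,\eps_\theta]$ there is a quadratic form $S_\eps(X,\phi)$ in $X$ and $\phi\in L_2(-2\theta,0)$, continuously differentiable in $\eps$, such that
\begin{equation}\label{Sbounds}
|S_\eps|\leq K\eps^{-q}\bigl(|X|^2+\|\phi\|^2\bigr),\qquad
S_\eps\geq c\eps^q|X|^2-K\eps^{-q}\|\phi\|^2 .
\end{equation}
Let $X$ solve \eqref{ext} with $\nu$ continuous and $\eps(t)\in(0,\eps_\theta]$ continuously differentiable, and extend $y$ continuously to negative times. Then $S=S_{\eps(t)}(X(t),y_t)$ satisfies
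\begin{equation}\label{Sdot}
\dot S\leq2y\T\nu+K\eps^{-q}J(y_t)-\bigl(c\eps^q-K\eps^{-q}|\dot\eps|\bigr)\bigl(|X|^2+\|y_t\|^2\bigr).
\end{equation}
\end{lemma}

\begin{proof}
First fix $\eps$. Regard $y\in L_2(0,\infty)$ as a free input to the first equation of \eqref{normal}, with $\eta(0)=\eta_0$ and with past $\phi$. With $X=\eta+\bar B_\eps y$, define
\[
\Phi(\eta_0,\phi,y)=\int_0^\infty\Omega\,dt,\qquad
\Omega=2y\T\bar C\bar A_\eps X+\alpha\bigl(|X|^2+\|y_t\|^2\bigr)-\kappa J(y_t).
\]
Here $\kappa$ is the coefficient of $J$ in Lemma~\ref{lem:freq}, and $\alpha>0$ is still to be chosen. For zero initial data, Plancherel's theorem, \eqref{Mform} and Lemma~\ref{lem:freq} give
\[
\Phi(0,0,y)\leq-c\|y\|_{L_2}^2+\alpha\bigl(\|X\|_{L_2}^2+2\theta\|y\|_{L_2}^2\bigr).
\]
By Lemma~\ref{lem:P}, the map $(\eta_0,y)\mapsto\eta\in L_2$ is moderate. So is its derivative in $\eps$, which solves the same stable equation with input $(\partial_\eps A_0)\eta+(\partial_\eps B_0)y$. We can thus take $\alpha$ to be a small constant times a power of $\eps$, such that $\Phi(0,0,y)\leq-c\|y\|_{L_2}^2$.

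Split the self-adjoint operator of $\Phi$ into blocks according to $(\eta_0,\phi)$ and $y$. The blocks and their derivatives in $\eps$ are moderate, and $\Phi_{22}\leq-cI$. Hence
\[
U_\eps(\eta_0,\phi)=\max_y\Phi(\eta_0,\phi,y)
\]
exists and is the quadratic form of $\Phi_{11}-\Phi_{12}\Phi_{22}^{-1}\Phi_{21}$. It is continuously differentiable in $\eps$, and both $U_\eps$ and $\partial_\eps U_\eps$ are moderate. Since $A_0$ is bounded uniformly in $\eps$, the choice $y=0$ gives $U_\eps\geq c\alpha|\eta_0|^2-K\kappa\|\phi\|^2$. Therefore
\[
S_\eps(X,\phi)=|\bar CX|^2+U_\eps(X-\bar B_\eps\bar CX,\phi)
\]
satisfies \eqref{Sbounds}.

Using a given input on $[t,t+s]$ and the maximizing input afterwards shows that
\[
U_\eps(\eta(t+s),y_{t+s})-U_\eps(\eta(t),y_t)\leq-\int_t^{t+s}\Omega .
\]
Together with $\frac d{dt}|y|^2=2y\T\bar C\bar A_\eps X+2y\T\nu$, this proves \eqref{Sdot} for constant $\eps$.

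If $\eps$ varies, the equation for $\eta$ gains the term $-\dot\eps(\partial_\eps\bar B_\eps)y$. Compare its solution with the one that starts from $\eta(t)$, has the same $y$, and has $\eps$ frozen at $\eps(t)$. At time $t+s$ the histories of $y$ coincide, the values of $\eta$ differ by at most $Ks|\dot\eps||y|+o(s)$, and the parameters differ by $s|\dot\eps|+o(s)$. By the bounds on $U_\eps$ and $\partial_\eps U_\eps$, this adds at most $K\eps^{-q}|\dot\eps|(|X|^2+\|y_t\|^2)$ to the Dini derivative.
\end{proof}

The last lemma shows that a delayed network controls $J$, up to the motions in $\mathcal H$.

\begin{lemma}\label{lem:network}
Consider a strongly connected network, and let $\theta>0$ be the delay of a closed walk that uses every edge. Let $y_1,\ldots,y_N$ be arbitrary real continuous functions on $(-\infty,t]$. Define $D,\mathcal E_t,F,\mathcal H$ by \eqref{D}, \eqref{EF} and \eqref{H}, with $\I=\{1,\ldots,N\}$ and $h_i$ from \eqref{balance}. Then
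\begin{equation}\label{net1}
\sum_i\|y_{i,t}\|^2\leq K\bigl(\mathcal E_t(y,y)+F(t)\bigr).
\end{equation}
If $|\mathcal E_t(C\psi,y)|\leq b\max_i|\psi_i(t)|$ for all $\psi\in\mathcal H$, then $J(y_{i,t})\leq K(F(t)+b^2)$ for all $i$.
\end{lemma}

\begin{proof}
The space $\mathcal H$ is invariant under time shifts, so we take $t=0$ and write $F=F(0)$. For each edge put $\Delta_{ij}(r)=y_i(r)-y_j(r-\tau_{ij})$. Then $\int_{-2\theta}^0|\Delta_{ij}|^2\leq KF$.

Starting from a node $j_0$, follow the closed walk three times. Let $j_0,j_1,\ldots$ be the nodes visited and $0=\sigma_0\leq\sigma_1\leq\cdots$ the accumulated delays. Then
\begin{equation}\label{tele}
y_{j_0}(r)=y_{j_l}(r+\sigma_l)-\sum_{a=1}^l\Delta_{j_aj_{a-1}}(r+\sigma_a).
\end{equation}
For $r\in[-2\theta,0]$ choose $l$ with $r+\sigma_l\leq0<r+\sigma_{l+1}$. All differences in \eqref{tele} are then evaluated in $[-2\theta,0]$. The first term is evaluated in $(-\tau_{j_{l+1}j_l},0]$, where $\mathcal E_0(y,y)$ controls it. Squaring and integrating, separately for the finitely many values of $l$, proves \eqref{net1}. Using \eqref{tele} for exactly one round, with $r\in[-2\theta,-\theta]$, gives
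\begin{equation}\label{J1}
J_1(y_{i,0})\leq KF .
\end{equation}

It remains to bound $J_2$. Fix $\lambda\in\Gamma$ with $\Pi_\lambda\neq0$, and put
\[
f_i(s)=\Pi_\lambda\int_{s-\theta}^se^{-\lambda r}y_i(r)\,dr .
\]
Since $e^{\lambda\theta}=1$, we have $f_i'(s)=\Pi_\lambda e^{-\lambda s}(y_i(s)-y_i(s-\theta))$. By \eqref{J1},
\begin{equation}\label{fvar}
|f_i(s)-f_i(0)|\leq K\sqrt F\qquad(-\theta\leq s\leq0).
\end{equation}
On each edge $\tau_{ij}\leq\theta$ and
\[
f_i(0)-e^{-\lambda\tau_{ij}}f_j(-\tau_{ij})=\Pi_\lambda\int_{-\theta}^0e^{-\lambda r}\Delta_{ij}(r)\,dr .
\]
Hence $|f_i(0)-e^{-\lambda\tau_{ij}}f_j(0)|\leq K\sqrt F$. In finite dimensions, the distance from a vector to the kernel of a linear map is at most a constant times the norm of its image. So there are $v_i\in\im\Pi_\lambda$ with
\begin{equation}\label{vi}
|f_i(0)-v_i|\leq K\sqrt F,\qquad v_i=e^{-\lambda\tau_{ij}}v_j\ \text{ on all edges}.
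\end{equation}
All $v_i$ have the same norm, which we call $\bar v$.

By detectability, $C$ is injective on $\Ker(\lambda I-A)$. Thus $e^{\lambda r}v_i=C\psi_i(r)$ for a family $\psi$ whose real and imaginary parts lie in $\mathcal H$, with $|\psi_i(0)|\leq K\bar v$. Put $\beta(s)=\mathcal E_s(C\psi,y)$. By hypothesis $|\beta(0)|\leq Kb\bar v$. By \eqref{balance} and \eqref{vi},
\[
\beta'(s)=\sum_{i,j}h_ia_{ij}(e^{\lambda s}v_i)^*\Delta_{ij}(s).
\]
So $|\beta(s)|\leq K\bar v(b+\sqrt F)$ on $[-\theta,0]$. On the other hand,
\[
\int_{-\theta}^0\beta(s)\,ds=\sum_{i,j}h_ia_{ij}\int_{-\tau_{ij}}^0v_j^*f_j(r)\,dr .
\]
By \eqref{fvar} and \eqref{vi}, the right-hand side differs from $\bar v^2\sum h_ia_{ij}\tau_{ij}$ by at most $K\bar v\sqrt F$. Since $\sum h_ia_{ij}\tau_{ij}>0$, we conclude that $\bar v\leq K(b+\sqrt F)$. Hence $|f_i(0)|^2\leq K(b^2+F)$. Summing over the finitely many $\lambda$ bounds $J_2(y_{i,0})$.
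\end{proof}

\end{document}
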